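# Teaching Size Across Universal Languages: Invariance and Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract** The teaching size of a concept is the number of bits of examples needed to make the shortest consistent program compute it. Changing one optimal universal language for another alters program lengths by only a constant, but it may put exponentially many new programs ahead of the target. We determine which classes have short witnesses and how far this depends on the language. For every computable family of finite classes, the number of examples needed is given, up to a constant factor, by a combinatorial parameter that mentions no language. This parameter yields a characterization: a class has polynomial teaching size if and only if it can be learned with polynomially many membership queries. The "only if" direction extends to time-bounded learners and to the language P3. We also show that all total concepts of teaching size at most $s$ can be identified by a single strategy with $\tilde O(s^4)$ queries. Finally, we prove a polynomial invariance theorem for individual concepts, in which the length of the longest necessary example is the only quantity that can change arbitrarily.

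**Keywords** Machine Teaching, Teaching Size, Universal Languages, Invariance, Membership Queries, Kolmogorov Complexity.

## 1 Introduction

A learner for a universal language answers a set of examples with the shortest program that fits them. To teach it a concept, we must supply a witness set that refutes every earlier program. Telle, Hernández-Orallo and Ferri (2019) proposed to measure this task by the *teaching size*, the number of bits in the smallest witness. They showed how to compute a "teaching book" of programs and witnesses, and their experiments with the language P3 found remarkably short witnesses.

Their general construction, however, spends one example on each earlier program, so it does not say which concepts are cheap to teach. Nor does it say whether a short witness reflects the concept or an accident of the language. For program length, the invariance theorem of Kolmogorov complexity settles the second issue. That theorem does not carry over directly, because a wrong program that becomes one bit shorter may overtake the target. Hernández-Orallo and Telle (2018, Section 6) noted the dependence on the language and suggested teaching against all programs within some margin of the shortest. We therefore ask: *which concepts have short witnesses in a universal language, and is the answer the same in every such language?*

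Firstly, consider the classical setting, where the learner knows the concept class. There a teacher can be exponentially more efficient than a learner who asks questions. A function that is 1 on a single $n$-bit input is taught with one example, but finding that input can take $2^n-1$ queries. We show that this advantage disappears, up to polynomial factors, for the shortest-program learner. A class that is hard to learn by queries contains a group of concepts that nearly all agree on each input. Such a group can be imitated, on every small example set, by a much smaller group of functions. Being fewer, the imitators have shorter programs, and the learner prefers them.

Secondly, the same construction can be applied to the competing programs of a second language. If they were hard to refute, their imitators would already have defeated the witness in the first language. This gives invariance.

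The main contributions are the following. "Optimal" has its usual meaning from Kolmogorov complexity.

- In every optimal language, the worst-case teaching size of a computable class $C_n$ of Boolean functions on $n$ bits is $\Theta(n(I(C_n)+1))$, for a combinatorial parameter $I$ (Theorem 1).
- Polynomial teaching size is equivalent to polynomial membership-query complexity (Theorem 2). Query learnability is also necessary for time-bounded learners and for P3 (Theorem 3).
- The whole teaching book of total concepts up to size $s$ is learnable with $\tilde O(s^4)$ queries (Theorem 4).
- A witness of size $s$ for a total concept in one optimal language yields a witness with $\tilde O(s^3)$ examples in any other. It can be made to work for all learners that come within a given margin of the shortest program (Theorem 5).

Section 2 sets up the framework. Sections 3 to 5 treat classes, and Section 6 treats the teaching book and individual concepts. Section 7 reviews related work, and Section 8 lists what remains open.

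## 2 The General Framework

A *language* is a partial computable map that takes a program $p$ and an input $x$ to an output $p(x)$, all three being binary strings. Programs are ordered by their length $\ell(p)$ and then lexicographically.

A language $L$ is *optimal* if for every language $U$ there is a constant $b$ such that each $U$-program $u$ has an equivalent $L$-program of length at most $\ell(u)+b$. Optimal languages exist (Li and Vitányi, 2008). Our proofs define auxiliary languages $U$, and $b$ denotes the constant for the one at hand. Malformed programs loop on all inputs. We write $\gamma(j)$ for the Elias gamma code of $j\ge1$, a prefix code of length at most $2\log j+1$. Logarithms are binary, and $\tilde O(z)$ means $O(z\log^{O(1)}(z+2))$. Constants may depend on the languages and on the family of classes being considered.

An *example set* $S$ is a finite set of input/output pairs $\langle x,y\rangle$ with distinct inputs. A program or partial function *satisfies* $S$ if it outputs $y$ on $x$ for each pair. The learner returns the first satisfying program $\Phi_L(S)$, whose length is $K_L(S)$. All programs compete, including those that fail to halt elsewhere.

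The size $\delta(S)$ is the length of a computably decodable encoding of $S$. We assume that it is at least $|S|+\sum(|x|+|y|)$ and at most linear in that quantity. The encoding can serve as a lookup table, so $K_L(S)\le\delta(S)+O(1)$ when $L$ is optimal.

### 2.1 Teaching size on a domain

Let $c$ be a function defined on all of a set $X$ of inputs. A *witness for $c$ on $X$* is a set $S$ of examples of $c$, with inputs in $X$, such that $\Phi_L(S)$ agrees with $c$ throughout $X$. We write $TS_L(c,X)$ and $TD_L(c,X)$ for the least size and the least cardinality of a witness. We write $K_L(c,X)$ for the length of the shortest program that agrees with $c$ on $X$. When $X=\{0,1\}^*$ we omit it, and $TS_L(c)$ is then exactly the $TS_\ell(c)$ of Telle et al. (2019).

Three simple facts will be used repeatedly.

- **(F1)** If $S$ is a witness for $c$ on $X$, then $K_L(S)=K_L(c,X)$.
- **(F2)** Among $a$ distinct functions on $X$, some $c$ has $K_L(c,X)>\log a-1$. Indeed, fewer than $a$ programs have length at most $\log a-1$.
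- **(F3)** If $S$ is a set of examples of $c$ on $X$, satisfied by at most $j$ programs of length at most $K_L(c,X)$, then $TD_L(c,X)\le|S|+j$. It suffices to add one example against each of these programs that is wrong.

### 2.2 Classes and membership queries

A *computable family* is a sequence of nonempty finite sets $C_n$ of functions $\{0,1\}^n\to\{0,1\}^*$ whose tables can be computed from $n$. Put

$$T_n=\max_{c\in C_n}TD_L(c,\{0,1\}^n).$$

The learner is not told the class. For Boolean classes with $|C_n|\ge2$, the largest teaching size is $\Theta(nT_n)$. More generally, when outputs have polynomial length, the teaching size is polynomial exactly when $T_n$ is.

A *membership query* asks for the value of the unknown concept at a chosen input (Angluin, 1988). Let $Q_n$ be the least number of adaptive queries that suffice, in the worst case, to identify a member of $C_n$. Computation time is not counted.

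## 3 Teaching size of a class: the imitation number

A finite family $H$ of partial functions *$m$-imitates* $c$ if every set of at most $m$ examples of $c$ is satisfied by some member of $H$. Different example sets may use different members.

The *imitation number* $I(C)$ is the largest $m$ for which there are a nonempty $A\subseteq C$ and a family $H$ with $|H|\le|A|/2$ that $m$-imitates every member of $A$. It is 0 if there is no such $m$. It is smaller than the size of the domain. We may take the members of $H$ to be total, with values that occur in the tables of $C$, so $I(C)$ is computable from those tables.

**Theorem 1** *For every optimal language and every computable family,*

$$T_n+1=\Theta\big(I(C_n)+1\big).$$

The definition compresses a class by a factor of two, whereas the proof must overcome the arbitrary constant of the language. We bridge the two by random sampling. Let

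$$e_c(H)=\min_S\big(|S|+\#\{h\in H: h\text{ satisfies }S\}\big),$$

where $S$ ranges over the example sets of $c$. This function of $H$ is monotone and subadditive under unions, and $e_c(H)\le|H|$. If $e_c(H)>m$ then $H$ $m$-imitates $c$. The converse holds when no member of $H$ equals $c$, since each member can then be refuted by one example.

We need the following inequality (Talagrand, 1995, Theorem 3.1.1 with $q=2$). Let $P$ be a product probability measure on $\{0,1\}^N$ and let $P(\mathcal E)>0$. Let $\mathrm{dist}(\omega)$ be the minimum, over $\alpha,\alpha'\in\mathcal E$, of the number of coordinates $i$ with $\omega_i\notin\{\alpha_i,\alpha'_i\}$. Then $\mathbb E\,2^{\mathrm{dist}}\le P(\mathcal E)^{-2}$. Our use of it for subadditive functions follows Schechtman (2003).

**Lemma 1** *Suppose $e_c(H)>m$ for every $c$ in a nonempty finite set $A$, and let $D\ge2$ be an integer. There are $H'\subseteq H$ and $A'\subseteq A$ with $|H'|\le4|H|/D$ and $|A'|\ge|A|/4$ such that $e_c(H')>m/(2D)-1$ for every $c\in A'$.*

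*Proof* Let $G$ contain each member of $H$ independently with probability $1/D$, and put $j=m/(2D)-1$. Fix $c\in A$. In a uniformly random assignment of the members of $H$ to $D$ parts, each part is distributed as $G$. Subadditivity therefore gives $\mathbb E\,e_c(G)\ge e_c(H)/D>m/D$.

Suppose that the event $\mathcal E=\{e_c(G)\le j\}$ had probability at least $1/2$. Every $G$ lies within the union of two members of $\mathcal E$ and at most $\mathrm{dist}(G)$ further functions. Hence $e_c(G)\le2j+\mathrm{dist}(G)$. Talagrand's and Jensen's inequalities give $\mathbb E\,\mathrm{dist}\le2$, so $\mathbb E\,e_c(G)\le2j+2=m/D$, a contradiction.

Thus the expected fraction of $c\in A$ with $e_c(G)>j$ is at least $1/2$. That fraction is then at least $1/4$ with probability at least $1/3$. By Markov's inequality, $|G|>4|H|/D$ has probability at most $1/4$. Some $G$ therefore meets both requirements. ∎

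*Proof of Theorem 1* Write $I=I(C_n)$, $X=\{0,1\}^n$ and $D=2^d$, where $d$ is a constant fixed below. A program can read $n$ from the length of its input.

*Lower bound.* Assume $I\ge1$, and take $A$ and a set $H$ of total functions as in the definition of $I$. At least $|H|$ members of $A$ are not in $H$, and each of them has $e_c(H)>I$. Lemma 1 gives a set $A'\subseteq C_n$ of some size $a\ge1$ and a set $H'$ such that

$$|H'|\le16a/D,\qquad e_c(H')>I/(2D)-1\quad\text{for all }c\in A'.$$

The first pair with these properties can be found from $n$ and $d$ by a finite search. Let $(A',H')$ be that pair.

Let the $U$-program $\gamma(d)v$ evaluate the member of $H'$ whose number is written in binary by $v$. Every member of $H'$ then has an $L$-program on $X$ of length at most $\log a+6-d+2\log d+b$. Fix $d$ with $d\ge2\log d+b+7$, so that this length is at most $\log a-1$.

By (F2), some $c\in A'$ has $K_L(c,X)>\log a-1$. By (F1), no member of $H'$ satisfies a witness for this $c$. Hence $T_n\ge e_c(H')>I/(2D)-1$.

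*Upper bound.* Put $m=2D(I+2)$. Let $H_k$ be the family of $L$-programs of length at most $k$, and let

$$A_k=\{c\in C_n:e_c(H_k)>m\}.$$

This set can be enumerated from $n$, $d$ and $k$, because membership is established by finitely many halting computations.

If $A_k$ is nonempty, Lemma 1 gives $A'$ and $H'$ such that $H'$ $(I+1)$-imitates every member of $A'$. The maximality of $I$ forces $|A'|<2|H'|$. Consequently

$$|A_k|\le4|A'|<8|H'|\le32|H_k|/D<2^{k+6-d}.$$

Let the $U$-program $\gamma(d)v$ set $k=\ell(v)+d-6$ and evaluate the concept numbered $v$, counting from zero, in the enumeration of $A_k$. Every $c\in A_k$ then has $K_L(c,X)\le k+7-d+2\log d+b$. Fix $d$ so that this is less than $k$.

It follows that $c\notin A_k$ when $k=K_L(c,X)$. Thus $e_c(H_k)\le m$, and (F3) gives $TD_L(c,X)\le m$. ∎

In particular, the worst-case teaching size of a Boolean family changes by at most a constant factor between optimal languages.

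## 4 Teaching size compared to membership queries

We now relate imitation to queries. A finite family $A$ of programs or functions is a *$t$-cluster on $X$* if, for every $x\in X$, all but at most $|A|/t$ of its members output one common value $y_x$. The members that do not, including those that fail to halt, are the *exceptions* at $x$.

The following argument is standard in query learning (Hegedűs, 1995; Bshouty et al., 1996).

**Lemma 2** *Let $t,D\ge2$. Suppose that a family of $N\ge1$ programs or functions contains no $t$-cluster on $X$ with at least $D$ members. There is a strategy that asks any total function on $X$ at most $t\ln N$ queries, after which fewer than $D$ members satisfy the answers.*

*Proof* While at least $D$ members survive, they are not a cluster. So there is an input at which every possible answer eliminates more than a $1/t$ fraction of them. Ask it. If a query is still needed after $q$ have been asked, then $2\le N\exp(-q/t)$, which gives $q+1\le t\ln N$. ∎

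### 4.1 Imitating a cluster

The next lemma adapts the one-probe storage scheme of Buhrman, Miltersen, Radhakrishnan and Venkatesh (2002). We prove the form that we need.

**Lemma 3** *Let $a\ge r\ge1$ and $m\ge1$ be integers. Put $u=\lceil\log(a/r)\rceil+3$ and $M=192\,rm^2u$. There are maps $g_E:[M]\to E\cup\{0\}$, one for each $E\subseteq[a]$ with $|E|\le r$, with the following property. For every $i\in[a]$ and all such sets $E_1,\dots,E_m$, some $z\in[M]$ satisfies*

$$g_{E_h}(z)=\begin{cases}i&\text{if }i\in E_h,\\0&\text{otherwise,}\end{cases}\qquad h=1,\dots,m.$$

*Proof* Call the elements of $[M]$ cells. Let each $i\in[a]$ draw $w=4mu$ cells independently and uniformly, and let $\Gamma(B)$ be the set of cells drawn by the members of $B$. We claim that with positive probability

$$|\Gamma(B)|\ge(w-u)|B|\qquad\text{whenever }|B|\le2r.\tag{1}$$

If (1) fails for a set of size $j$, at least $uj$ of its $wj$ draws repeat an earlier one. This has probability at most

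$$\binom{wj}{uj}\Big(\frac{wj}{M}\Big)^{uj}\le\Big(\frac{12mwj}{M}\Big)^{uj}=\Big(\frac j{4r}\Big)^{uj}.$$

There are at most $(3a/j)^j$ sets of size $j$. For $j\le2r$ their total contribution is at most $((a/r)2^{1-u})^j\le4^{-j}$. These contributions sum to less than 1, so we may fix draws satisfying (1).

Let $g_\emptyset=0$. For nonempty $E$, start with $B=E$. As long as some $i\notin B$ has more than $2u$ of its cells in $\Gamma(B)$, add it to $B$. After $|E|$ additions we would have

$$|\Gamma(B)|<w|E|+(w-2u)|E|=(w-u)|B|,$$

contrary to (1). The process therefore stops with $|B|<2r$.

By (1) and Hall's theorem, there are pairwise disjoint sets $P_i\subseteq\Gamma(\{i\})$ of size $w-u$, one for each $i\in B$. Set $g_E=i$ on $P_i$ for $i\in E$, and $g_E=0$ on all other cells.

Now fix $i$. Call a cell of $\Gamma(\{i\})$ *bad for $E$* if $g_E$ does not take the required value there. If $i\in B$, no cell of $P_i$ is bad, so at most $u$ cells are. If $i\notin B$, every bad cell lies in $\Gamma(B)$, so at most $2u$ are. The $m$ sets together make at most $2um=w/2$ cells bad. Since $|\Gamma(\{i\})|\ge w-u>w/2$, some cell is bad for none of them. ∎

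For integers $D\ge2$ and $m\ge1$, define

$$t(D,m)=2^{12}Dm^2\lceil\log(2Dm)\rceil.$$

**Lemma 4** *Suppose we are given programs $p_1,\dots,p_a$, a finite set $X$, an integer $m\ge1$ and, for each $x\in X$, a string $y_x$ and a set $E_x\subseteq[a]$ with $p_i(x)=y_x$ for all $i\notin E_x$. We can compute a list of algorithms, called stand-ins, such that every set of at most $m$ examples on $X$ satisfied by some $p_i$ is satisfied by a stand-in. The stand-ins halt on $X$ if the $p_i$ do. Moreover:*

*(a) if all $|E_x|\le r$, where $1\le r\le a$, then $192\,rm^2(\lceil\log(a/r)\rceil+3)$ stand-ins suffice;*

*(b) if all $|E_x|\le a/t(D,m)$ and $a\ge D$, then $a/D$ stand-ins suffice.*

*Proof* For (a), find the maps of Lemma 3 by exhaustive search. On input $x\in X$, stand-in $z$ computes $i=g_{E_x}(z)$. It outputs $y_x$ if $i=0$, and runs $p_i$ on $x$ otherwise. For any program on the list and any $m$ inputs, Lemma 3 supplies a stand-in that behaves like that program on those inputs.

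For (b), write $t=t(D,m)$ and $r=\lfloor a/t\rfloor$. If $r=0$, the single function $x\mapsto y_x$ suffices. Otherwise $a/r\le2t$. With $\lambda=\lceil\log(2Dm)\rceil\ge2$ we have

$$\lceil\log(a/r)\rceil+3\le\log t+5\le15+3\lambda\le11\lambda.$$

Part (a) now gives at most $2112\,\lambda m^2a/t<a/D$ stand-ins. ∎

The construction never needs to know whether an exceptional program halts. This will be essential in Section 6.

### 4.2 The characterization

**Theorem 2** *For every optimal language and every computable family,*

$$T_n\le Q_n+O(1)\qquad\text{and}\qquad Q_n=O\big((T_n+1)^2\log(T_n+2)\log|C_n|\big).$$

*Hence, if output lengths and $\log|C_n|$ are polynomial in $n$, the family has polynomial teaching size if and only if it is learnable with polynomially many membership queries.*

*Proof* We start with the second inequality. Put $m=I(C_n)+1$ and $t=t(2,m)$. If $C_n$ contained a $t$-cluster with $a\ge2$ members, Lemma 4(b) would $m$-imitate all of them with at most $a/2$ functions. This contradicts the definition of $I$. Lemma 2 with $D=2$ therefore gives $Q_n\le t\ln|C_n|$, and Theorem 1 gives $m=O(T_n+1)$.

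For the first inequality, compute from $n$ an optimal query strategy for $C_n$. Let $S_c$ be the set of queries and answers that it produces on $c$. The sets of two distinct concepts give different answers to some common query, so no program satisfies both.

Let the $U$-program $\gamma(d)v$ set $k=\ell(v)+d-1$ and run all $L$-programs of length at most $k$ in parallel on $\{0,1\}^n$. It lists a concept $c$ once $2^d$ of them have been seen to satisfy $S_c$, and it evaluates the listed concept numbered $v$. Fewer than $2^{k+1-d}=2^{\ell(v)}$ concepts are listed. Each of them thus has an $L$-program of length at most $k+2-d+2\log d+b$. Fix $d$ so that this is less than $k$.

Now take $k=K_L(c,\{0,1\}^n)$. If $k\ge d-1$, then $c$ cannot be listed, so fewer than $2^d$ programs of length at most $k$ satisfy $S_c$. If $k<d-1$, there are fewer than $2^d$ such programs altogether. Fact (F3) gives $T_n\le Q_n+2^d$. ∎

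Both ends of the range between $\sqrt{Q_n}$ and $Q_n$ occur.

**Proposition 1** *In every optimal language:*

*(a) a Boolean family with $|C_n|=2^n$ and $Q_n=n$ has $T_n\ge n-O(\log n)$;*

*(b) the point functions, each equal to 1 on exactly one $n$-bit input, have $Q_n=2^n-1$ and $T_n=O(2^{n/2})$.*

*Proof* (a) Let $m=T_n\le n+O(1)$. There are at most $2^{m(n+1)}$ sets of $m$ Boolean examples. A list of $2^mm(n+1)$ random Boolean functions misses a given one with probability at most $\exp(-m(n+1))$, so some list misses none. The members of the first such list have programs of length $m+O(\log n)$. Apply (F1) and (F2).

(b) The value of $Q_n$ is immediate. For $T_n$ we use a greedy argument in the style of Kushilevitz et al. (1996). All point functions have programs of length at most $k=n+O(1)$. Put $j=\lceil(k+1)/2\rceil$ and run all programs of length at most $k$ in parallel. Whenever $2^j$ unmarked programs are seen to output 1 on an unlisted point, list the point and mark those programs. Fewer than $2^j$ points are listed.

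The function of a listed point has a program of length $j+O(1)$, so (F3) with $S=\emptyset$ teaches it with $O(2^j)$ examples. For an unlisted point $z$, give $\langle z,1\rangle$ together with $\langle z',0\rangle$ for every listed $z'$. Fewer than $2^j$ programs of length at most $k$ survive, and (F3) applies again. ∎

Table 1 gives some consequences. The classes in the last row contain all point functions, so they inherit the lower bound that Theorem 2 gives for those. In particular, allowing negated variables in a conjunction raises the number of examples from linear to exponential.

**Table 1** Worst-case number of examples in every optimal language.

| Class | $Q_n$ | $T_n$ |
|---|---|---|
| Parities, monotone conjunctions, thresholds on $n$-bit integers | $n$ | $n\pm O(\log n)$ |
| Polynomials of degree at most $n$ over $\mathbb F_{2^n}$ | $\le n+1$ | $\le n+O(1)$ |
| Monotone read-once formulas (Angluin et al., 1993) | $O(n^2)$ | $O(n^2)$ |
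| Conjunctions, halfspaces, automata with $n+2$ states | $\ge2^n-1$ | $\ge2^{n/2}/n^{O(1)}$ |

## 5 Teaching size under a time bound

The computable learner of Telle et al. (2019) runs each program for a limited time, which is at least $f(|x|)$ steps on input $x$. Their experiments also use a language that is not optimal. Query learnability remains necessary in this setting.

In this section programs may use any finite alphabet. Call $L$ *linear* if for every language $U$ there is a $b$ such that each $U$-program $u$ has an equivalent $L$-program of length at most $b\,\ell(u)+b$. The universal language P3 is linear: the instruction pairs `<+` and `<-` prepend a bit to the input, so we can prepend a self-delimiting copy of $u$ and then run a fixed interpreter.

Let $T_n^f$ be defined like $T_n$, but for the time-bounded learner. It is infinite if some concept has no witness.

**Theorem 3** *For every linear language and every computable family there is a computable $f_0$ such that, for every $f\ge f_0$ and $n\ge2$,*

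$$Q_n\le\big(n(T_n^f+1)\big)^{O(1)}\log|C_n|.$$

*The same bound holds without a time limit.*

*Proof* We may assume that $T_n^f$ is finite, so $m=\max(T_n^f,1)\le2^n$. Suppose $C_n$ contains a $t$-cluster $A$ with at least two members, where $t=2^j$ and $j\ge1$. Two members differ somewhere, so some input has an exception, and hence $|A|\ge t$.

Choose $t$ members of $A$ at random, without replacement. At a fixed input, the probability that at least $n+2$ of them are exceptions is at most

$$\binom t{n+2}t^{-(n+2)}\le\frac1{(n+2)!}<2^{-n}.$$

Thus $C_n$ has a subset of size $t$ with at most $r=\min(n+1,t)$ exceptions at every input. Let $A'$ be the first such subset. By Lemma 4(a) it has $O(nm^2j)$ stand-ins. A stand-in is specified by $m$, $j$ and its number. It therefore has an $L$-program on $\{0,1\}^n$ of length at most $\beta\log(nmj)$, for a constant $\beta$.

For each $n$, only finitely many stand-ins arise in this way, since $m\le2^n$ and $2^j\le|C_n|$. Their tables are computable. For each table, search in parallel for an $L$-program within the stated length that reproduces it. Let $f_0(n)$ be the largest running time, on $n$-bit inputs, of the programs found.

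By counting, some $c\in A'$ has no program shorter than $\Omega(j)-1$. A witness for $c$ with at most $m$ examples is satisfied by the program of a stand-in, within time $f_0(n)$. The learner returns a program no longer than that one, and the returned program computes $c$. Hence $j=O(\log(nmj))$, which means $t\le(nm)^{O(1)}$.

For the next power of two above this bound there is no cluster with two or more members. Lemma 2 with $D=2$ completes the proof. ∎

For instance, conjunctions on $n$ bits have P3 programs of length $O(n)$. Once the learner is allowed enough time, teaching some of them on $\{0,1\}^n$ takes $2^{\Omega(n)}$ examples.

## 6 The teaching book and individual concepts

We now drop the computable family and return to the learner without a time bound. The clusters will be formed by arbitrary programs, whose tables we cannot compute.

Let $X_n$ be the set of strings of length at most $n$. Put $\rho(n)=2^{KP(n)}$, where $KP$ is prefix Kolmogorov complexity. We have $\rho(n)=O(n\log^2(2n))$ for all $n$, $\rho(n)=O(\log^2(2n))$ for powers of two, and $\rho(n)=O((\log^*n)^2)$ for towers of twos.

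**Lemma 5** *Let $L$ be optimal and let $L'$ be any language. Let $\Delta\ge0$ and $m,n\ge1$ be integers, and put $W=2^\Delta\rho(n)$. There are*

$$D=O\big(W\log^4(4Wm)\big)\qquad\text{and}\qquad t=\tilde O(Wm^2)$$

*such that, for every $k$, some set $R$ of $L'$-programs of length at most $k+\Delta$ has both of the following properties.*

*(a) If $S$ has at most $m$ examples, all with inputs in $X_n$, and $K_L(S)\ge k$, then every $L'$-program of length at most $k+\Delta$ that satisfies $S$ lies in $R$.*

*(b) $R$ contains no $t$-cluster on $X_n$ with at least $D$ members.*

*Proof* Consider the following process, with parameters $n,d,\mu,h$, where $D=2^d$ and $t=t(D,2^\mu)$. Run all $L'$-programs of length at most $h$ in parallel on $X_n$. At each stage, check whether the outputs seen so far show that some set of at least $D$ remaining programs is a $t$-cluster. If so, remove the first such set.

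For a removed set, let $E_x$ consist of its members not yet seen to output the common value $y_x$. Append to a list the stand-ins that Lemma 4(b) gives for $2^\mu$ examples. The removed sets are disjoint, so the list always has fewer than $2^{h+1-d}$ entries.

Let $U$ have programs $\pi\gamma(d)\gamma(\mu)v$, where $\pi$ is a prefix-free description of $n$. Such a program sets $h=\ell(v)+d-1$, runs the process until entry $v$ appears, and applies that entry to its input. Every entry therefore has an $L$-program of length at most

$$h-d+KP(n)+2\log d+2\log\mu+b+3.\tag{2}$$

Here $b$ depends only on the two languages.

Take $\mu=\lceil\log(2m)\rceil$, and let $d$ be the least positive integer with

$$d-2\log d>\Delta+KP(n)+2\log\mu+b+3.$$

Writing $z$ for the right-hand side, we have $2^d=O(2^zz^2)$. This gives the stated bounds on $D$ and $t$.

If $k+\Delta<d-1$, there are fewer than $D$ programs to consider and we put them all in $R$. Otherwise take $h=k+\Delta$, so that (2) is less than $k$, and let $R$ consist of the programs that are never removed.

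If a removed program satisfied a set $S$ as in (a), so would one of the stand-ins. This would give $K_L(S)<k$, and (a) follows. If $R$ contained a cluster as in (b), finitely many halting computations would eventually reveal it. The process would then remove a set at every later stage, which is impossible. ∎

### 6.1 Learning the teaching book without a teacher

**Theorem 4** *Let $L$ be optimal and $s\ge1$. There is a single strategy that identifies every total concept with $TS_L(c)\le s$ using $\tilde O(s^4)$ membership queries, each of length less than $2s$.*

*Proof* Let $B$ be the set of these concepts, and let $n$ be the least power of two with $n\ge s$. Each $c\in B$ has a witness $S_c$ with at most $s$ examples, all with inputs in $X_n$. By (F1), $K_L(c)=K_L(S_c)\le s+O(1)$.

For each $k\le s+O(1)$, apply Lemma 5 with $L'=L$, $\Delta=0$ and $m=s$ to obtain a set $R_k$. Here $t=\tilde O(s^2)$ and $D$ is polylogarithmic in $s$. By (a), $R_k$ contains $\Phi_L(S_c)$ for every $c\in B$ of complexity $k$. By (b) and Lemma 2, $\tilde O(s^3)$ queries leave fewer than $D$ members of $R_k$. Doing this for all $k$ costs $\tilde O(s^4)$ queries and leaves $\tilde O(s)$ candidates from $B$, among them the target.

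Two distinct concepts $c,c'\in B$ must differ on $X_n$. Otherwise each of $\Phi_L(S_c)$ and $\Phi_L(S_{c'})$ would satisfy both witnesses, and the two programs would coincide. Each further query can therefore eliminate a candidate, until only the target remains. ∎

The strategy is a finite decision tree. We do not claim that it can be computed from $s$.

### 6.2 Changing the language

**Theorem 5** *Let $L$ and $L'$ be optimal, let $X$ be $X_n$ or $\{0,1\}^*$, and let $c$ be total on $X$. Suppose $c$ has an $L$-witness on $X$ with at most $m\ge1$ examples, all with inputs in $X_n$. For every integer $\Delta\ge0$ there is a set $S'$ of examples of $c$ on $X$ with*

$$|S'|\le\big(K_L(c,X)+1\big)\cdot\tilde O\big(2^\Delta\rho(n)m^2\big)$$

*such that every $L'$-program of length at most $K_{L'}(c,X)+\Delta$ that satisfies $S'$ agrees with $c$ on $X$. In particular, $S'$ is an $L'$-witness.*

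*Proof* Let $S$ be the given witness and let $k=K_L(S)=K_L(c,X)$. Since $L'$ is optimal, $K_{L'}(c,X)\le k+b'$ for a constant $b'$. Apply Lemma 5 with $\Delta+b'$ in place of $\Delta$.

By (a), $S$ refutes every $L'$-program of length at most $k+b'+\Delta$ outside $R$. By (b) and Lemma 2, at most $t(k+b'+\Delta+1)$ further examples of $c$, with inputs in $X_n$, leave fewer than $D$ members of $R$. Add one example against each survivor that differs from $c$ on $X$. ∎

The margin $\Delta$ lets one witness serve many learners. It works for the time-bounded learner if some program within $\Delta$ bits of the shortest computes $c$ in the allowed time. It also works for the learner based on Levin's search, which minimizes length plus the logarithm of total running time, if a shortest program takes at most $2^\Delta$ steps on each input of $X$. In both cases the program returned lies within the margin.

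To express the result in terms of size, let $\mathrm{reach}_L(c)$ be the least $n$ for which the examples of $c$ on $X_n$ form a witness for $c$ on all strings. Any larger set of correct examples containing a witness is a witness, so $\mathrm{reach}_L(c)\le TS_L(c)$.

**Corollary 1** *Let $L$ and $L'$ be optimal.*

*(a) Every Boolean function on $X_n$ has $TS_{L'}(c,X_n)=\tilde O\big(n^2(TS_L(c,X_n)+1)^3\big)$.*

*(b) Every total concept with $TS_L(c)\le s$, where $s\ge2$, has $TD_{L'}(c)=\tilde O(s^3)$. If it is Boolean, then*

$$TS_{L'}(c)\le\tilde O(s^4)+\mathrm{reach}_{L'}(c)\cdot\log^{O(1)}(s+2).$$

*(c) If a total concept has an $L$-witness with $m\ge1$ examples and size $s\ge2$, then $TD_{L'}(c)\le(K_L(c)+1)\cdot\tilde O\big((m\log^*s)^2\big)$.*

*Proof* Use Theorem 5 with $\Delta=0$. A witness of size $s$ has at most $s$ examples, and its concept has complexity at most $s+O(1)$. This gives (a), since each example costs $O(n)$ bits and $\rho(n)=\tilde O(n)$.

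For (b), take $n$ to be the least power of two that is at least $s$. All examples before the last step of the proof of Theorem 5 then have inputs shorter than $2s$. In that step we need only refute the survivors that precede the first $L'$-program for $c$. There are polylogarithmically many, and each fails on an input of length at most $\mathrm{reach}_{L'}(c)$.

For (c), take $n$ to be the least tower of twos that is at least $s$. ∎

Neither the reach term nor the exponential cost of the margin can be removed.

**Proposition 2** *(a) For every nondecreasing computable $g$ there are optimal languages $L,L'$ and infinitely many Boolean concepts with $TS_{L'}(c)>g(TS_L(c))$.*

*(b) For $X=\{0,1\}^*$ and all sufficiently large $\Delta$, a set $S'$ with the property in Theorem 5 has $\Omega(2^\Delta/\Delta^2)$ examples, whatever the concept.*

*Proof* (a) Start from any optimal language. In $L$, let $11p$ run its program $p$. Let $0y$ output the $i$th bit of $y$ on the $i$th input string for $i\le|y|$, and 0 elsewhere.

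There are $2^{N-1}$ strings $y$ of length $N$ ending in 1. By counting, for one of them no $p$ shorter than $N-1$ fits the first $N$ examples. These examples teach $0y$, whose concept $c$ has $K_L(c)=N+1$ and, for large $N$, $TS_L(c)\le N^2$.

In $L'$, let $1p$ run the $L$-program $p$. Let $0p$ run $p$ on inputs of length at most $g(\ell(p)^2)$ and loop on all others. The first $L'$-program for $c$ has the form $1p$ with $\ell(p)=N+1$, and $0p$ precedes it. Every witness therefore needs an input longer than $g(N^2)$.

(b) Let $p$ be a shortest program for $c$. For each string $x$ of length $j$, consider the program that loops on $x$ and otherwise runs $p$. It has length at most $\ell(p)+j+2\log j+O(1)$, and only the example at $x$ refutes it. Take $j=\Delta-\lceil2\log\Delta\rceil-O(1)$. ∎

## 7 Related Work

The classical teaching dimension is a lower bound on membership-query complexity (Goldman and Kearns, 1995), and the gap can be exponential. Moshkov (1983) and Hegedűs (1995) characterized query complexity, up to a factor $\log|C|$, by an extended teaching dimension that also considers targets outside the class. Bshouty et al. (1996) and Servedio and Gortler (2004) used the splitting parameter behind Lemma 2. Goldman and Mathias (1996) converted query algorithms into teacher–learner pairs. In all these results the learner is designed for the class. In Theorem 2 it is one fixed learner that knows nothing about the class.

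Teaching under a preference order was developed by Balbach (2008) and Gao et al. (2016). A closely related notion of adequate test data appears in Davis and Weyuker (1983). For universal languages, Hernández-Orallo and Telle (2018) bounded average teaching dimension using the square-root bound of Kushilevitz et al. (1996). Telle et al. (2019) introduced teaching size, and Ferri et al. (2024) studied the effect of redundant representations. To our knowledge, no earlier work characterizes the classes with short witnesses for this learner, or bounds teaching in one optimal language by teaching in another.

The anti-checkers of Lipton and Young (1994) are small example sets that refute all circuits smaller than the minimum by some multiplicative factor. Teaching requires closing that gap entirely. Back de Luca and Fountoulakis (2026) showed that one extra threshold gate can make certification from examples exponentially hard. Proposition 2(b) uses the same disjoint-error argument. There is no conflict with Theorem 5, since one gate can carry many bits.

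Several tools come from elsewhere. The first inequality of Theorem 2 adapts Chaitin's (1976) argument that an object has few near-shortest descriptions. Proposition 1(a) is in the spirit of the interpolation bounds of Manoj and Srebro (2023). Lemma 3 rests on Buhrman et al. (2002), whose scheme Östlin and Pagh (2002) extended to dictionaries. Expanders have been used in Kolmogorov complexity at least since Muchnik (2002).

The closest antecedent of Lemma 5 is the online covering argument of Vereshchagin and Vitányi (2010), which turns many descriptions of an object into a shorter one. It selects among sets that arrive completely specified. Our programs reveal their values gradually and may never halt, which is why we replace them by stand-ins.

## 8 Conclusions

For computable classes, teaching a shortest-program learner has a language-free description. The number of examples is the imitation number up to a constant factor, and it is polynomial precisely when polynomially many membership queries suffice. This explains why parities and polynomials have short witnesses despite exponentially many competing programs. It also shows that the short witnesses seen in small P3 experiments cannot persist for every simple class. For individual total concepts, a change of optimal language has only a polynomial effect, apart from a few examples whose length it can increase arbitrarily.

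Some questions remain open. We have not shown that query learnability is sufficient for P3, or for a learner with a fixed polynomial time bound. We do not know whether the square in Theorem 5 is necessary, or whether the $\log^*$ factor in Corollary 1(c) can be removed. Our results also leave out partial target concepts, for which the teacher cannot label every input.
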